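# Feature-Based Dynamic Matching by Pairing and Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Kanoria, Kumar and Zhang study a platform that assigns $n$ i.i.d. supply units to $n$ i.i.d. customers arriving one at a time. For distributions with bounded supports in $\mathbb R^d$ and match quality $-\|X-Y\|^p$, $p\ge1$, they prove that their policy SOAR attains the optimal worst-case regret rate, up to a logarithm when $d=2\min\{p,2\}$. We give a short, self-contained proof of this theorem for all $d$ and $p$, lower bounds included. The original proof imports an estimate obtained by duality and chaining. A recent midpoint argument of Kato and Wang avoids these tools, but still imports a transport estimate built on dyadic partitions. We replace that estimate by one induction, which pairs up a randomly two-colored set, keeps the mixed pairs, and splits the others between two smaller problems. The constant we obtain depends only on $p$ and the radius of a ball containing both supports.

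Keywords: dynamic matching, simulation-based policies, regret analysis, empirical optimal transport

## 1 Introduction

A platform with a limited pool of providers must serve each customer without knowing who comes next. Chen et al. [2026] propose to simulate the future customers once, solve the resulting assignment problem, and carry out only the match of the real customer. They call this policy Simulate-Optimize-Assign-Repeat (SOAR).

Their analysis has two layers. Their Theorem 1 expresses the value of SOAR as an average of hindsight optima. Their Theorem 2, the general regret guarantee, deduces near-optimal rates for arbitrary boundedly supported distributions and quality $-\|X-Y\|^p$. Most of the difficulty lies in the convergence rate of the hindsight optima, which they quote from statistical optimal transport. This raises the following question:

*Can the regret guarantee of SOAR be proved from first principles by a short argument about matchings?*

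### 1.1 Main Contribution

We prove both theorems under their original assumptions and keep their numbering. The rates are those of Chen et al. We do not treat their separate refinements for uniform and smooth distributions.

(*i*) *A pair-and-split induction.* Our new step is Lemma 1. To match a random red half of $2n$ objects to the blue half, first pair the objects cheaply, ignoring color. Keep the red–blue pairs. From every other pair, send one member to a left subproblem and one to a right subproblem. Each subproblem is exactly balanced, is again uniformly colored, and has at most a quarter of the original size on average. The resulting recursion $F(n)=g(n)+2F(n/4)$ produces all three regimes of the theorem.

(*ii*) *A self-contained proof.* The upper bound then needs only one cheap swap in every list of demand–supply couples, which a closest pair supplies. Its only probability estimate is that two given objects are both red with probability at most $1/4$. Table 1 lists the tools this removes.

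(*iii*) *Dimension-free constants.* For supports in a common Euclidean ball of radius $R$, the constant in the upper bound is $C_pR^p$. Thus the exponential dependence on $d$, about which Chen et al. ask in their Remark 5, is unnecessary.

Table 1: Routes to the convergence rate of the hindsight optimum.

| Route | Reduction | Remaining work |
|---|---|---|
| Chen et al., through Hundrieser et al. [2024] | Kantorovich duality | Regularity of potentials, metric entropy of function classes, chaining |
| Kato and Wang [2026], through Fournier and Guillin [2015] | Midpoints | Nested partitions, a transport plan assembled across scales, deviation bounds for cell counts |
| This paper | Midpoints | A closest pair and one induction |

### 1.2 Related Literature

**Stochastic Online Matching.** The symmetry behind Theorem 1 is that SOAR uses a uniformly random edge of an optimal matching. It is due to Chen et al., with a precursor in Gupta et al. [2019, Lemma 2.2]. Bansal et al. [2026, Lemma 6] give a one-paragraph proof. All three arguments identify the law of the remaining supply. We use the same symmetry and skip that step by integrating a value recursion, which is a modest saving.

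**Empirical Optimal Transport.** The rates for distinct distributions were obtained through duality by Chizat et al. [2020], Manole and Niles-Weed [2024] and Hundrieser et al. [2024]. The closest work to ours is Kato and Wang [2026]. They draw two samples from an optimal coupling, match their midpoints, and average the two cross-matchings. The midpoints in Lemma 2 and the averaging in Section 4.3 are their ideas. They bound the cost of matching the midpoints by the theorem of Fournier and Guillin and by further dyadic estimates, and they obtain finer, distance-dependent bounds that we do not pursue. Our lower bounds use standard examples, following Dudley [1969], Manole and Niles-Weed [2024] and Chen et al.

**Random Bipartite Matching.** The usual construction cuts space into nested cells and estimates the imbalance in each [Boutet de Monvel and Martin, 2002, Fournier and Guillin, 2015, Weed and Bach, 2019]. Yang and Yu [2026, (21)] obtain a recursion of the same shape as ours, for uniform points on an interval or square, by cutting the domain in four. Our subproblems are not regions and have no imbalance, and Lemma 1 requires no metric. We are not aware of an earlier occurrence of that lemma. Repeatedly removing a closest pair is classical (see Steele [1997]). Using the mixed pairs and recycling the others is borrowed from the iteration of von Neumann's coin-tossing procedure by Peres [1992].

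### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b$ for $\min\{a,b\}$. For a list $y$, we write $y_{-j}$ for the list with its $j$th entry removed. A coupling of $P$ and $Q$ is a joint distribution with these marginals.

### 1.4 Organization

Section 2 gives the model. Section 3 describes SOAR and proves Theorem 1. Section 4 states Theorem 2 and proves its upper bound, and Section 5 concludes. Appendix A proves the lower bound.

## 2 Model

Supply units $Y_1,\dots,Y_n$ are drawn i.i.d. from $Q$ and are visible at the start. Demand units $X_1,\dots,X_n$ are drawn i.i.d. from $P$, independently of the supply, and are revealed in order. A policy $\pi$ must give $X_t$ an unused unit $Y_{\pi_t}$ before seeing later demand. The quality function $\varphi$ is measurable and bounded on the supports. The average value of $\pi$ is

$$U_n(\pi)=\frac1n\,\mathbb E\sum_{t=1}^n\varphi(X_t,Y_{\pi_t}).$$

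**Benchmark.** With $\tau$ ranging over permutations, define the hindsight optimum, its limit, and the regret by

$$U_n^{\mathsf H}=\frac1n\,\mathbb E\max_\tau\sum_{t=1}^n\varphi(X_t,Y_{\tau(t)}),\qquad U_\infty=\lim_{n\to\infty}U_n^{\mathsf H},\qquad \mathrm{Reg}_n(\pi)=U_\infty-U_n(\pi).$$

Every policy satisfies $U_n(\pi)\le U_n^{\mathsf H}$. In the setting of Theorem 2, the existence of the limit will follow from the proof.

## 3 SOAR: The Policy and Its Value

### 3.1 Policy Description

Suppose a customer arrives when the units $y=(y_1,\dots,y_k)$ remain.

1. Draw $k-1$ fresh samples from $P$. Shuffle them uniformly with the customer to form $Z=(Z_1,\dots,Z_k)$, and let $J$ be the customer's position.
2. Find a permutation $\eta$ maximizing $\sum_i\varphi(Z_i,y_{\eta(i)})$. The solver is not told the shuffle, and may break ties by any measurable rule.
3. Assign $y_{\eta(J)}$ to the customer.

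### 3.2 Performance Analysis

**Theorem 1** (Chen et al.)**.** *For any distributions $P,Q$ and any measurable $\varphi$ bounded on their supports,*

$$U_n(\mathsf{SOAR})=\frac1n\sum_{k=1}^nU_k^{\mathsf H}.$$

*Proof.* Given the past and the shuffle, $Z$ has law $P^k$. Hence $J$ is uniform and independent of the past, $Z$ and $\eta$. Put $V_0=0$. By induction on $k$, the expected value still to be collected, given the past, is a function $V_k(y)$ of the remaining supply alone. Indeed, averaging over $J$ shows that this value equals

$$\frac1k\,\mathbb E\sum_{i=1}^k\Big[\varphi(Z_i,y_{\eta(i)})+V_{k-1}(y_{-\eta(i)})\Big]=\frac1k\,\mathbb E\max_\tau\sum_{i=1}^k\varphi(Z_i,y_{\tau(i)})+\frac1k\sum_{j=1}^kV_{k-1}(y_{-j}).$$

Integrating this formula for $V_k(y)$ against $Q^k$ gives $\int V_k\,dQ^k=U_k^{\mathsf H}+\int V_{k-1}\,dQ^{k-1}$. Sum over $k$ and use $\int V_n\,dQ^n=nU_n(\mathsf{SOAR})$. □

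## 4 Regret Scaling of SOAR for the $-\|X-Y\|^p$ Quality Functions

Fix $d\ge1$ and $p\ge1$. Put $\alpha=p\wedge2$ and

$$r_n=\begin{cases}n^{-1/2},&d<2\alpha,\\ n^{-1/2}\log(2n),&d=2\alpha,\\ n^{-\alpha/d},&d>2\alpha.\end{cases}$$

We write $\log(2n)$ in place of $\log n$ only to include $n=1$.

**Theorem 2** (Chen et al., with constants independent of $d$)**.** *Let $\varphi(x,y)=-\|x-y\|^p$. There is a constant $C_p$, depending only on $p$, such that for all $P,Q$ supported in a common ball of radius $R$ in $\mathbb R^d$ and all $n\ge1$,*

$$\mathrm{Reg}_n(\mathsf{SOAR})\le C_pR^p\,r_n.$$

*Conversely, for each $d$ and $p$ there are $P,Q$ with bounded supports such that, for all $n\ge1$,*

$$\inf_\pi\mathrm{Reg}_n(\pi)\ge\tfrac13\,n^{-(\frac12\wedge\frac\alpha d)}.$$

The upper bound rests on a combinatorial lemma and a geometric one.

### 4.1 Pairing and Splitting

For $0<\gamma\le3/4$ and $x\ge0$, define

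$$g(x)=4\,(x\wedge x^{1-\gamma}),\qquad F(x)=\sum_{j\ge0}2^jg(x/4^j).$$

The series converges because $g(x)\le4x$. Like $g$, the function $F$ is concave and nondecreasing. It satisfies $F(0)=0$ and $F(x)=g(x)+2F(x/4)$.

**Lemma 1** (Pair and split)**.** *Give each unordered pair in a set of $2n$ objects a real weight. Suppose that, for $1\le k\le n$, any $2k$ of the objects contain a pair of weight at most $k^{-\gamma}$. Color a uniformly random half of the objects red and the rest blue. Then the minimum weight of a red–blue perfect matching has expectation at most $F(n)$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Before looking at the colors, divide the objects into $n$ pairs by repeatedly removing a pair supplied by the hypothesis. Any collection of these pairs weighs at most $\sum_{k\le n}k^{-\gamma}\le n^{1-\gamma}/(1-\gamma)\le g(n)$. Call one member of each pair *left* and the other *right*.

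Keep the red–blue pairs. The other pairs consist of some number $M\le n/2$ of red pairs and equally many blue pairs. Given which $2M$ pairs these are, every choice of the $M$ red ones is equally likely. Their left members therefore form an instance of the lemma with $2M$ objects, and so do their right members. Match each instance optimally. By induction and linearity of expectation, the expected total weight is at most

$$g(n)+2\,\mathbb EF(M)\overset{(a)}{\le}g(n)+2F(\mathbb EM)\overset{(b)}{\le}g(n)+2F(n/4)=F(n).$$

Here (a) is Jensen's inequality, and (b) holds because a given pair is red with probability $\frac12\cdot\frac{n-1}{2n-1}\le\frac14$. □

### 4.2 Finding One Cheap Swap

Write $c(x,y)=\|x-y\|^p$. The cost of swapping partners between two couples $(x_i,y_i)$ and $(x_j,y_j)$ is

$$\rho_{ij}=c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j).$$

Put $\kappa=\max\{2,p(p-1)\}$.

**Lemma 2.** *Among any $m\ge2$ couples in $\mathbb R^d\times\mathbb R^d$ with $\|x_i\|,\|y_i\|\le1/2$, some two have $\rho_{ij}\le4\kappa\,m^{-\alpha/d}$.*

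*Proof.* Choose $i\ne j$ whose midpoints are closest, and set

$$a=\frac{x_i-y_i}2+\frac{x_j-y_j}2,\qquad b=\frac{x_i+y_i}2-\frac{x_j+y_j}2.$$

The open balls of radius $\|b\|/2$ about the $m$ midpoints are disjoint and lie in the unit ball. Comparing volumes gives $\|b\|\le2m^{-1/d}$. Since $x_i-y_j=a+b$ and $x_j-y_i=a-b$, convexity of $\|\cdot\|^p$ gives

$$\rho_{ij}\le\|a+b\|^p+\|a-b\|^p-2\|a\|^p.$$

It remains to bound the right side by $\kappa\|b\|^\alpha$. For $p\le2$, the function $t^{p/2}$ is concave and subadditive, so the parallelogram law gives

$$\|a+b\|^p+\|a-b\|^p\le2\big(\|a\|^2+\|b\|^2\big)^{p/2}\le2\|a\|^p+2\|b\|^p.$$

For $p>2$, apply Taylor's formula at $a$. The linear terms cancel, and the Hessian of $\|\cdot\|^p$ has norm at most $p(p-1)$ on the unit ball, which contains $a\pm b$. □

### 4.3 Proof of the Upper Bound in Theorem 2

By translation and scaling, assume that both supports lie in the ball of radius $1/2$ about the origin. Set $\gamma=\frac\alpha d\wedge\frac34$. Let $H_n=-U_n^{\mathsf H}$, and let $L$ be the infimum of $\int c\,d\mu$ over couplings $\mu$ of $P$ and $Q$.

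(*i*) *The hindsight optimum.* The endpoints of a uniformly random edge of an optimal matching have laws $P$ and $Q$. Hence $H_n\ge L$.

For the other direction, fix a coupling $\mu$. Draw $2n$ independent couples $(X_i,Y_i)$ from $\mu$, and independently color a uniform half of them red. A red–blue perfect matching $\mathcal M$ of the couples matches the red $X$'s to the blue $Y$'s, and also the blue $X$'s to the red $Y$'s. Each of these is a hindsight problem of size $n$ with independent demand and supply. Adding the costs of the two matchings gives

$$2nH_n\le\mathbb E\Big[\sum_{i=1}^{2n}c(X_i,Y_i)+\min_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}\rho_{ij}\Big]\le2n\int c\,d\mu+4\kappa F(n).$$

For the last step, condition on the couples and apply Lemma 1 to the weights $\rho_{ij}/(4\kappa)$. Lemma 2 verifies its hypothesis, since $(2k)^{-\alpha/d}\le k^{-\gamma}$. Taking the infimum over $\mu$ yields

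$$0\le H_n-L\le2\kappa F(n)/n.\tag{1}$$

(*ii*) *The three regimes.* The terms of $F(n)$ with $4^j>n$ sum to at most $8\sqrt n$, so

$$F(n)\le8\sqrt n+4\sqrt n\sum_{j\ge0:\,4^j\le n}(n/4^j)^{1/2-\gamma}.$$

The last sum is geometric and is at most

$$\frac1{1-2^{1-2\gamma}}\ \text{ if }\gamma>\tfrac12,\qquad1+\log_4n\ \text{ if }\gamma=\tfrac12,\qquad\frac{n^{1/2-\gamma}}{1-2^{2\gamma-1}}\ \text{ if }\gamma<\tfrac12.$$

These are the cases $d<2\alpha$, $d=2\alpha$ and $d>2\alpha$. Thus $F(n)/n\le A_pr_n$ for some constant $A_p$. It can be chosen independently of $d$, because $\gamma\le2/5$ for every $d\ge5$.

(*iii*) *Averaging.* By (1), $U_\infty$ exists and equals $-L$. Theorem 1 now gives

$$\mathrm{Reg}_n(\mathsf{SOAR})=\frac1n\sum_{k=1}^n(H_k-L)\le\frac{2\kappa A_p}n\sum_{k=1}^nr_k\le4\kappa A_pr_n,$$

where we used $\sum_{k\le n}k^{-\beta}\le2n^{1-\beta}$ for $0\le\beta\le1/2$. Undoing the scaling multiplies the bound by $(2R)^p$. □

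**Remark 1** (Dependence on dimension)**.** *For $d\ge5$ one can take $A_p=40$, since $(1-2^{-1/5})^{-1}<8$. For arbitrary distributions on $[0,1]^d$, the regret is then at most $160\,\kappa\,d^{p/2}n^{-\alpha/d}$.*

**Remark 2** (Dot-product quality)**.** *We have $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, and the first two terms have the same sum over every perfect matching. The case $p=2$ therefore gives the same regret rates for $\varphi(x,y)=\langle x,y\rangle$.*

## 5 Conclusion and Future Research

The regret bound for SOAR follows from two inductions. The first removes one supply unit and reduces the online problem to hindsight optima. The second pairs and splits, and reduces those optima to finding one cheap swap. Like the original theorem, our result leaves a logarithmic gap at $d=2(p\wedge2)$, where every level of the recursion contributes equally. It would be interesting to know whether a more careful choice of pairs can narrow it.

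## References

N. Bansal, S. Gollapudi, P. Jabbarzade, D. Panigrahi, M. Purohit, and M. Roghani. A constant-competitive algorithm for stochastic online metric matching. *arXiv:2612.12210*, 2026.

J. H. Boutet de Monvel and O. C. Martin. Almost sure convergence of the minimum bipartite matching functional in Euclidean space. *arXiv:math/0205140*, 2002.

Y. Chen, Y. Kanoria, A. Kumar, and W. Zhang. Feature-based dynamic matching. *Operations Research*, 74(2):788–803, 2026. Statement numbers refer to the preprint.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. In *NeurIPS*, 2020.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

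A. Gupta, G. Guruganesh, B. Peng, and D. Wajc. Stochastic online metric matching. In *ICALP*, 2019. arXiv:1904.09284.

S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024.

K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. *arXiv:2611.37713*, 2026.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024.

Y. Peres. Iterating von Neumann's procedure for extracting random bits. *Annals of Statistics*, 20:590–597, 1992.

J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A):2620–2648, 2019.

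M. Yang and S. H. Yu. A sharp finite-sample matching inequality with applications to stochastic online metric matching. *arXiv:2612.45832*, 2026.

## Appendix

## A Proof of the Lower Bound in Theorem 2

Section 4.3 shows that $U_\infty=-L$ whenever the supports are bounded. Every policy therefore has regret at least $H_n-L$. Fix a unit vector $e$.

(*i*) $d\le2\alpha$. Let $P=Q$ be uniform on $\{0,e\}$, so that $L=0$. Then $nH_n=\mathbb E|S|$, where $S$ is the number of demand units at $e$ minus the number of supply units there. The variable $2S$ is a sum of $2n$ independent fair signs, so $\mathbb ES^2=n/2$ and $\mathbb ES^4\le3(n/2)^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{n/6}.$$

Hence $H_n-L\ge\frac13n^{-1/2}$.

(*ii*) $d>2\alpha$. Let $P$ be uniform on the unit ball, and draw $X_1,\dots,X_n,X_1',\dots,X_n'$ independently from $P$. Put $D=\min_j\|X_1-X_j'\|$. A union bound gives $\mathbb P(D\le s)\le ns^d$. Taking $s=(2n)^{-1/d}$ and using $\alpha/d<1/2$, we obtain

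$$\mathbb ED^\alpha\ge\tfrac12(2n)^{-\alpha/d}\ge\tfrac13n^{-\alpha/d}.$$

If $p\le2$, take $Y_j=X_j'$. Then $L=0$ and $H_n\ge\mathbb ED^\alpha$.

If $p>2$, take $Y_j=X_j'-e$. Coupling by translation shows $L\le1$. With $w=X_i-X_j'$, Bernoulli's inequality gives

$$\|X_i-Y_j\|^p=\big(1+2\langle e,w\rangle+\|w\|^2\big)^{p/2}\ge1+p\langle e,w\rangle+\|w\|^2.$$

Over any perfect matching, the vectors $w$ sum to $\sum_iX_i-\sum_jX_j'$, which has mean zero. Thus $H_n\ge1+\mathbb ED^2$, and again $H_n-L\ge\mathbb ED^\alpha$. □
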